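# Limits of Rank Adaptation for Gibbs Posteriors via Convex Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayes bounds based on singular learning theory predict that a Gibbs posterior for a tall $d_1\times d_2$ matrix, factorized with inner dimension $H$, has complexity about $rd_1/2$, where $r$ is the true rank. We determine how far this prediction extends to compactly supported priors. Suppose that the latent vectors range over symmetric convex bodies and that the model contains $\kappa$ times the truth. The predicted real log canonical threshold is always correct when $\kappa$ exceeds the maximal projection constant in dimension $r$, and can fail for every $\kappa$ below it. This constant equals $4/3$ at rank two and has order $\sqrt r$ in general. For fixed $\kappa$, however large, the worst-case complexity is exponential in $r$. In particular, a truth of rank $O(\log H)$ can have threshold nearly $Hd_1/2$, with a corresponding lower bound on the posterior risk from polynomial sample sizes on. For priors with independent uniform entries and large $\kappa$ below $\sqrt r$, the worst-case excess over the predicted value has order $d_1r\log\kappa/\kappa^2$.

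*Keywords:* Gibbs posterior, Lower bound, Matrix completion, PAC-Bayes, Projection constant, Singular model

## 1 Introduction

Low-rank matrices are usually estimated through a factorization $M=UV$ whose inner dimension $H$ exceeds the unknown rank $r$. Singular learning theory (Watanabe, 2009) measures the cost of this overparameterization by the real log canonical threshold (RLCT). Wang and Yang (2026) prove a finite-sample risk bound for Gibbs posteriors whose leading term is the RLCT times $\log n/n$. For tall matrices, their Theorem 6 gives the value

$$\lambda_0=\tfrac12\{rd_1+H(d_2-r)\},\tag{1}$$

which goes back to Aoyagi and Watanabe (2005). Their Remark 5 emphasizes the consequence for recommender systems: each of the $d_1$ users costs $r$ parameters instead of $H$.

That theorem is stated for any prior whose density is bounded below on a compact set on which the matrix entries are bounded. Its proof also takes the support to be large enough to contain certain factorizations of minimal rank. Since the constants in the bound deteriorate as the permitted entries grow, it matters how large the support has to be. One might expect it to suffice that the truth lies well inside the model.

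We show that it does not suffice. Let the rows of $U$ and the columns of $V$ range over symmetric convex bodies, and say that the truth $M^\star$ has *slack* $\kappa$ if $\kappa M^\star$ belongs to the model. We find the exact slack that guarantees (1). At any fixed slack, we show that the cost per user can be exponential in $r$, and cannot be worse. The failure affects the posterior risk itself. Under the hypotheses in the statement of Wang and Yang's Theorem 6, the coefficient of $\log n/n$ must be of order $Hd_1$ already at rank $O(\log H)$. Their general PAC-Bayes inequality is not affected.

Earlier calculations of the RLCT for matrix products treat unconstrained factors or neighborhoods of the most singular points (Aoyagi and Watanabe, 2005; Lehalleur and Rimányi, 2024; arXiv:2612.21638). Our local volume calculation follows the reduction of Aoyagi and Watanabe. What is new is the determination of which singularities a bounded support can reach. The closest constrained results concern nonnegative factorization, where the nonnegative rank enters upper bounds on the RLCT (Hayashi and Watanabe, 2017; Hayashi, Maeda and Esaki, 2026). Gillis and Glineur (2012) study rank restrictions on one nonnegative factor. Our supports have no sign constraints and contain a neighborhood of the origin.

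The tools come from the local theory of Banach spaces, where exponential lower bounds for factorizations in $L_1$ appear in Figiel, Johnson and Schechtman (1988). We use the trace method for rank lower bounds as in Alon (2009), and the tensor-power argument of Barvinok (2014).

## 2 Preliminaries and Problem Formulation

This section fixes the model and introduces the geometric quantity that replaces the rank. The letters $c,C$ denote positive constants, absolute unless stated otherwise. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry.

### 2.1 Matrix completion and the Gibbs posterior

We observe $Y_k=M^\star_{I_kJ_k}+\varepsilon_k$ for $k\le n$. The pairs $(I_k,J_k)$ are independent and uniform on $[d_1]\times[d_2]$. The errors are i.i.d. and independent of the pairs, with mean zero and variance $\sigma^2$. Throughout,

$$1\le r=\operatorname{rank}M^\star\le H\le d_2,\qquad d_1\ge d_2+H,$$

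which lies within the regime where Wang and Yang give (1). The parameter $\theta=(U,V)\in\mathbb R^{d_1\times H}\times\mathbb R^{H\times d_2}$ has dimension $d=H(d_1+d_2)$. For a prior $\varphi$ and a learning rate $\omega>0$, the excess risk and the Gibbs posterior are

$$R(\theta)=\frac{\|UV-M^\star\|_F^2}{d_1d_2},\qquad \Pi_n(d\theta)\propto e^{-\omega nR_n(\theta)}\varphi(d\theta),$$

where $nR_n(\theta)=\sum_k\{(Y_k-(UV)_{I_kJ_k})^2-\varepsilon_k^2\}$.

### 2.2 Convex supports and slack

Let $A,B\subset\mathbb R^H$ be origin-symmetric convex bodies, and set

$$\Theta=\Theta(A,B)=\{(U,V):\text{ all rows of }U\text{ lie in }A,\text{ all columns of }V\text{ lie in }B\}.$$

The prior has a Lebesgue density on $\Theta$ bounded above and away from zero. The model is $\mathcal M=\{UV:(U,V)\in\Theta\}$.

**Definition 1 (Slack and admissible rank).** A matrix $M$ has *slack* $\kappa>1$ if $\kappa M\in\mathcal M$. The *admissible rank* $\rho(M)$ is the smallest rank of $V$ among the factorizations $M=UV$ with $(U,V)\in\Theta$. The same minimum over the interior of $\Theta$ is denoted by $\rho^\circ(M)$.

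Shrinking both factors shows that

$$\operatorname{rank}M\le\rho(M)\le\rho^\circ(M)\le\rho(tM)\qquad\text{whenever }t>1\text{ and }tM\in\mathcal M.\tag{2}$$

Appending zero rows or columns changes none of these quantities. We therefore specify examples by a block, which is then padded with zeros to size $d_1\times d_2$.

### 2.3 The real log canonical threshold

We define $\lambda=\sup\{z:\int R^{-z}d\varphi<\infty\}$. This agrees with the definition through the poles of the zeta function when the latter applies, for instance for uniform priors on polytopes. For $r\le s\le H$, put

$$h_r(s)=sd_1+(H+r-s)(d_2-s).$$

The numbers $h_r(s)/2$ are the candidate poles in Wang and Yang's blow-up calculation, and $\lambda_0=h_r(r)/2$. They increase with $s$, because

$$h_r(s+1)-h_r(s)=d_1-d_2-H-r+2s+1>0.\tag{3}$$

## 3 Main Results

We first express the RLCT through the admissible rank. All proofs are in Appendix B.

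**Proposition 2 (RLCT on a convex support).** *If $M^\star$ has slack greater than one, then*

$$h_r(\rho(M^\star))\le2\lambda\le h_r(\rho^\circ(M^\star)).$$

*Along each ray from the origin, $\rho=\rho^\circ$ at all but at most $H-r$ such matrices. When $\rho(M^\star)=\rho^\circ(M^\star)$, we have $-\log\int e^{-tR}d\varphi=\lambda\log t+O(1)$ as $t\to\infty$.*

Thus each user costs about $\rho(M^\star)$ parameters.

**Remark 1.** A small example shows that $\rho$ can exceed $r$. Take $H=d_2=4$, $A=B=[-1,1]^4$ and $M^\star=\frac32X$, where

$$X=\begin{pmatrix}1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}.$$

Since $2X=X(2I-\mathbf 1\mathbf 1^\top)$, the truth has slack $4/3$. An admissible $V$ of rank three would have the form $TX$, with every row of $T$ of $\ell_1$ norm at most one. Then $UT=\frac32I_3$, giving $\frac92=\operatorname{tr}(TU)\le4$, which is false. Hence $\lambda=2d_1$, whereas $\lambda_0=(3d_1+4)/2$.

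Let $\Lambda_r$ be the *maximal projection constant*: the least number such that every $r$-dimensional subspace of every finite-dimensional real normed space is the range of a projection of norm at most $\Lambda_r$. It is known that $\Lambda_2=4/3$ and $c\sqrt r\le\Lambda_r\le\sqrt r$.

**Theorem 3 (Exact slack threshold).**

1. *Let $M^\star$ have rank $r$ and slack $\kappa>1$. If $\kappa>\Lambda_r$, or if $B$ is an ellipsoid, then $\lambda=\lambda_0$.*
2. *For every $1<\kappa<\Lambda_r$, there are dimensions, bodies $A,B$, and a truth of rank $r$ and slack $\kappa$ with $\rho(M^\star)>r$. For this truth, $\lambda>\lambda_0+(d_1-d_2-H)/2$.*
3. *If $H\ge3$ and $B$ is not an ellipsoid, the same failure occurs for some $A$, some $d_1,d_2$, and some truth of rank two and slack greater than one.*

**Remark 2.** Part 1 gives checkable conditions under which (1) is correct, and parts 2 and 3 show that both conditions are sharp. In particular, bounding the latent vectors in Euclidean norm keeps the entries bounded and preserves (1) at every truth with slack.

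We next ask how large the failure can be. Let $\rho_{\max}(r,\kappa)$ be the supremum of $\rho(M)$ over all dimensions, all $A,B$, and all $M$ of rank at most $r$ and slack $\kappa$.

**Theorem 4 (Exponential growth at fixed slack).** *For all $r\ge1$ and $\kappa>1$,*

$$\frac{\exp(cr/\kappa^2)}{16\kappa^2}\le\rho_{\max}(r,\kappa)\le\Big(\frac{5\kappa}{\kappa-1}\Big)^r.$$

*If $3\le\kappa\le\sqrt r$, then also $\rho_{\max}(r,\kappa)\le\exp(28r\log\kappa/\kappa^2)$. Both upper bounds hold for $\rho^\circ$ as well.*

A larger RLCT makes the PAC-Bayes bound larger, but does not by itself rule out a better bound on the risk. The next theorem does.

**Theorem 5 (Lower bound on the coefficient of $\log n$).** *Fix $\kappa>1$ and $\omega>0$. Suppose that $H\ge2$, $H\ge C\kappa^4\log H$ and $d_1\ge C\kappa^2d_2$. There are a truth $M^\star$ of rank at most $C\kappa^2\log H$, polytopes $A,B$, and numbers $\delta_n\to0$ with the following properties. Under the uniform prior on $\Theta(A,(1-\delta_n)B)$, for large $n$, all matrices in the model have entries in $[-1,1]$ and $M^\star$ has slack $\kappa$. With probability tending to one,*

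$$\int R\,d\Pi_n\ \ge\ \frac{c\,Hd_1}{\kappa^2}\,\frac{\log n}{\omega n}.$$

**Remark 3.** The bound in Wang and Yang's Theorem 6 is non-asymptotic, and depends on the prior only through the entry bound and the minimum density. Both stay controlled in Theorem 5. For small $\omega$, their bound would therefore give at most $(4\lambda_0\log n+O(1))/(\omega n)$, with $\lambda_0=O(\kappa^2d_1\log H+Hd_2)$. This contradicts Theorem 5 once $H$ and $d_1/d_2$ are large, so the largeness condition in their proof cannot be dropped.

For fixed $\kappa$, the order $Hd_1$ is optimal. Shrinking $\Theta$ by a factor $n^{-1/2}$ toward a true parameter gives a set of prior mass $n^{-d/2}$ on which $R=O(1/n)$. Their general inequality then gives a bound with coefficient $d/2\le Hd_1$ in place of $\lambda_0$.

The proof of Theorem 5 makes the posterior settle on a slightly wrong matrix of large prior mass. This is the mechanism of Hodges' estimator; see Leeb and Pötscher (2008).

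## 4 Applications to Concrete Examples

We now consider two fixed priors that keep the matrix entries bounded in a natural way.

### 4.1 Bounded affinities and mixed items

Let $A=[-1,1]^H$ and let $B$ be the unit ball of $\ell_1^H$. Each user has bounded affinities for $H$ genres, and each item is a signed mixture of genres. Hölder's inequality gives $\|UV\|_\infty\le1$.

**Theorem 6 (Loss of adaptation in finite samples).** *Use the uniform prior on this support. Fix $\kappa>1$, $\eta\in(0,1)$ and $\omega>0$. There is $C=C(\kappa,\eta,\omega,\sigma)$ such that, whenever $H\ge C$, some truth of rank at most $C\log H$ and slack $\kappa$ satisfies*

$$\lambda\ge(1-\eta)\frac{Hd_1}{2}.$$

*For the same truth and every $n\ge Cd_1^9$, with probability at least $1-\eta$,*

$$\int R\,d\Pi_n\ge(1-\eta)\frac{Hd_1}{2\omega n}.$$

**Remark 4.** When $d_1\gg d_2$, the RLCT is nearly $d/2$, the penalty of a regular model. By Theorem 4, logarithmic rank is the smallest order at which this can occur.

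The theorem also limits the additive term in the risk bound. Take $d_2=H^2$, $d_1=H^3$ and $n=\lceil Cd_1^9\rceil$, so that $\lambda_0\log n=O(d_1\log^2H)$. Any bound of order $(\lambda_0\log n+C_1)/n$ for this prior then requires $C_1\gtrsim Hd_1$.

### 4.2 Independent uniform entries

Let $A=B=[-1,1]^H$. Up to scaling, this is the support of the prior with independent uniform entries, a building block of the priors of Mai and Alquier (2015).

**Theorem 7 (Admissible rank for the cube).**

1. *Let $r\ge3$ be odd and $H=2^{r-1}$. Some truth of rank $r$ and slack greater than one has $\rho(M^\star)=H$, and hence $\lambda=\{Hd_1+r(d_2-H)\}/2$.*
2. *Let $H\ge3r$ and $C\le\kappa\le c\sqrt r$. Every truth of rank $r$ and slack $\kappa$ satisfies*
$$\rho^\circ(M^\star)\le r+C\,\frac{r\log\kappa}{\kappa^2}.$$
*If $d_2\ge5^r$, some such truth satisfies*
$$\rho(M^\star)\ge r+c\,\frac{r\log\kappa}{\kappa^2}.$$

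**Remark 5.** If $d_1\ge4d_2$, the increments (3) have order $d_1$. In the setting of part 2, the largest value of $\lambda-\lambda_0$ therefore has order $d_1r\log\kappa/\kappa^2$. The cube loses adaptation completely at small slack and recovers it up to a constant factor at a large constant slack. Formula (1) is guaranteed only at slack of order $\sqrt r$.

## 5 Discussion

On a bounded support, the complexity of a tall factorization is governed by the admissible rank, and this depends strongly on the shape of the support. Ellipsoids give the true rank. Cubes give it up to a constant factor, once the slack is large enough. A cube paired with a cross-polytope can give an exponentially larger value at any fixed slack.

Several questions remain open. The exponents in Theorem 4 differ by a factor $\log\kappa$. For the cube, we do not know whether the admissible rank is $O(r)$ at every fixed slack greater than one. We have not optimized the sample size in Theorem 6, and we have not treated nearly square matrices.

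## References

Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18.

Aoyagi, M. and Watanabe, S. (2005). Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks* 18.

*Arcs, varieties of complexes, and the learning coefficient of reduced-rank regression* (2026). arXiv:2612.21638.

Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28.

Barvinok, A. (2014). Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*

Chalmers, B. and Lewicki, G. (2010). A proof of the Grünbaum conjecture. *Studia Math.* 200.

Figiel, T., Johnson, W. and Schechtman, G. (1988). Factorizations of natural embeddings of $\ell_p^n$ into $L_r$, I. *Studia Math.* 89.

Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

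Garnaev, A. and Gluskin, E. (1984). The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR* 277.

Gillis, N. and Glineur, F. (2012). On the geometric interpretation of the nonnegative rank. *Linear Algebra Appl.* 437.

Grünbaum, B. (1960). Projection constants. *Trans. Amer. Math. Soc.* 95.

Hayashi, N., Maeda, Y. and Esaki, Y. (2026). Singularities of non-negative matrix factorization and their application to Bayesian inference. arXiv:2609.34043.

Hayashi, N. and Watanabe, S. (2017). Upper bound of Bayesian generalization error in non-negative matrix factorization. *Neurocomputing* 266.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*.

Kadets, M. and Snobar, M. (1971). Some functionals over a compact Minkowski space. *Math. Notes* 10.

Kakutani, S. (1939). Some characterizations of Euclidean space. *Japan. J. Math.* 16.

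Kashin, B. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR* 41.

Leeb, H. and Pötscher, B. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142.

Lehalleur, S. P. and Rimányi, R. (2024). Geometry of fibers of the multiplication map of deep linear neural networks. arXiv:2411.19920.

Mai, T. T. and Alquier, P. (2015). A Bayesian approach for noisy matrix completion: optimal rate under general sampling distribution. *Electron. J. Stat.* 9.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Spielman, D. and Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. *Israel J. Math.* 190.

Wang, C. and Yang, Y. (2026). PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

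## Appendix A. Tools from Convex Geometry

We collect the published results used below. We write $\operatorname{aconv}$ for the symmetric convex hull.

**(F1) Projections.** We have $c\sqrt r\le\Lambda_r\le\sqrt r$ (Grünbaum, 1960; Kadets and Snobar, 1971) and $\Lambda_2=4/3$ (Chalmers and Lewicki, 2010). A real normed space of dimension at least three is Euclidean if each two-dimensional subspace is the range of a projection of norm one (Kakutani, 1939). By taking adjoints, one may replace "range of dimension $r$" by "kernel of codimension $r$", both here and in the definition of $\Lambda_r$.

**(F2) Contact points.** Given finitely many vectors $z_j$ in a space of dimension at most $D$, there is an index set $J$ with $|J|\le D^2$ such that $\max_j|f(z_j)|\le\sqrt D\max_{j\in J}|f(z_j)|$ for every linear functional $f$. One takes the contact points in John's (1948) theorem for the minimal ellipsoid containing the $\pm z_j$.

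**(F3) Widths.** Put $w(N,t)=\min\{1,\sqrt{\log(eN/t)/t}\}$ and $w(N,0)=1$. Every subspace of $\mathbb R^N$ of codimension at most $t<N$ contains a vector with $\|z\|_1=1$ and $|z|\ge c\,w(N,t)$. Conversely, let $F$ be a uniformly random $t$-dimensional subspace. With probability at least $2/3$, all $z\perp F$ satisfy $|z|\le Cw(N,t)\|z\|_1$. By duality, every $y$ is then within $\ell_\infty$ distance $Cw(N,t)|y|$ of $F$. See Kashin (1977), Garnaev and Gluskin (1984), and Foucart and Rauhut (2013, Chapters 9 and 10).

**(F4) Restricted invertibility.** If $\sum_{l=1}^Hp_lp_l^\top=I_s$, there is a set $J$ of $\lfloor s/4\rfloor$ indices such that $|\sum_{l\in J}z_lp_l|\ge\frac12\sqrt{s/H}\,|z|$ for all $z\in\mathbb R^J$ (Spielman and Srivastava, 2012).

**(F5) Random signs.** Let $H\ge2$ and $\ell\ge Ck\log H$. With probability at least $2/3$, a uniformly random $\ell\times H$ sign matrix has operator norm at most $\sqrt{2\ell}$ on every set of at most $k$ columns (Baraniuk et al., 2008).

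**(F6) Majority.** For odd $r$, the Fourier coefficient $m_S$ of $\operatorname{sign}(x_1+\dots+x_r)$ on $\{\pm1\}^r$ is nonzero exactly when $|S|$ is odd (O'Donnell, 2014, Section 5.3).

## Appendix B. Proofs of the Main Results

### B.1 Proof of Proposition 2

In this subsection, constants may depend on everything except $\epsilon$.

**Lemma 8.** *Suppose that $U_0V_0=M^\star$ and $\operatorname{rank}V_0=s$. In every sufficiently small neighborhood of $(U_0,V_0)$ in $\mathbb R^d$, the set $\{\|UV-M^\star\|_F\le\epsilon\}$ has volume $\asymp\epsilon^{h_r(s)}$ as $\epsilon\to0$.*

**Proof.** Changes of basis in $\mathbb R^{d_1}$, $\mathbb R^H$ and $\mathbb R^{d_2}$ affect only the constants. We may thus assume

$$V_0=\begin{pmatrix}I_s&0\\0&0\end{pmatrix},\qquad M^\star=(M_1,0),\qquad M_1=\begin{pmatrix}M_{11}\\0\end{pmatrix},$$

where $M_{11}\in\mathbb R^{r\times s}$ has rank $r$. Write $U=(U_1,U_2)$ and $V=\begin{pmatrix}V_1&V_2\\V_3&V_4\end{pmatrix}$ accordingly. Replacing $(U_1,V_2,V_4)$ by

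$$P=U_1V_1+U_2V_3,\qquad Z=V_1^{-1}V_2,\qquad S=V_4-V_3Z$$

is a local diffeomorphism. At the base point, $(P,Z,S)=(M_1,0,0)$. We have $UV=(P,PZ+U_2S)$. Splitting $U_2$ into its first $r$ rows $U'$ and its remaining rows $U''$, we obtain

$$\|UV-M^\star\|_F\asymp\|P-M_1\|_F+\|M_{11}Z+U'S\|_F+\|U''S\|_F.$$

For the lower bound, require $P-M_1$, $M_{11}Z$ and $S$ to have norm at most $c\epsilon$. These are $sd_1+r(d_2-s)+(H-s)(d_2-s)=h_r(s)$ independent linear conditions.

For the upper bound, integrate over $P$, then $Z$, then the columns of $S$. The result is at most

$$C\epsilon^{h_r(s)}\det(U''^\top U'')^{-(d_2-s)/2},$$

where the determinant is one if $s=H$. The square root of the determinant is the product of the distances from each column of $U''$ to the span of the preceding columns. Each such span has codimension at least $d_1-r-(H-s)+1>d_2-s$. Integrating the columns in reverse order shows that the determinant factor is locally integrable. ∎

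Let $\mathcal K\subset\mathbb R^d$ be compact, and suppose that all factorizations of $M^\star$ in $\mathcal K$ have $\operatorname{rank}V\ge s\ge r$. Cover these factorizations by finitely many neighborhoods from Lemma 8. On the rest of $\mathcal K$, the error is bounded away from zero. By (3),

$$\operatorname{vol}\{\theta\in\mathcal K:\|UV-M^\star\|_F\le\epsilon\}\le C\epsilon^{h_r(s)}.\tag{4}$$

Apply (4) to $\Theta$, and apply Lemma 8 at an interior factorization attaining $\rho^\circ$. For small $\epsilon$, this gives

$$c\epsilon^{h_r(\rho^\circ)}\le\varphi\{R\le\epsilon^2\}\le C\epsilon^{h_r(\rho)}.$$

The bounds on $\lambda$ follow. So does the expansion, since $\int e^{-tR}d\varphi=\int_0^\infty e^{-y}\varphi\{R\le y/t\}\,dy$. Finally, (2) shows that $t\mapsto\rho(tM)$ is nondecreasing with values in $\{r,\dots,H\}$, and that $\rho^\circ$ can differ from it only at its jumps. ∎

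### B.2 Proof of Theorem 3

**Sufficiency.** Write $\kappa M^\star=UV$ with $(U,V)\in\Theta$. Let $F$ be the column space of $V$, with the norm induced by $B$. The subspace $F\cap\ker U$ has codimension $r$ in $F$. It is therefore the kernel of a projection $P$ on $F$ with $\|P\|\le\Lambda_r$. If $B$ is an ellipsoid, we can take $\|P\|=1$. In both cases $\|P\|<\kappa$.

Now $UPV=UV$, the matrix $PV$ has rank $r$, and $(U,PV/\|P\|)\in\Theta$. By (2), $\rho^\circ(M^\star)=r$, and Proposition 2 gives $\lambda=\lambda_0$.

**Necessity.** By (F1), parts 2 and 3 follow from one claim. Suppose that $N\subset\mathbb R^H$ has codimension $r$, and that every projection with kernel $N$ has norm at least $p>\kappa>1$ with respect to $B$. Then, for some $A$, a matrix of rank $r$ and slack $\kappa$ has $\rho>r$.

Let $Q:\mathbb R^H\to\mathbb R^r$ have kernel $N$. Put $L=QB$, and let $L^\circ$ be its polar body. Fix $\alpha\in(0,1)$ with $\kappa/\alpha^2<p$. Choose finitely many $x_i\in L^\circ$ and $v_j\in B$ such that

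$$\operatorname{aconv}\{x_i\}\supset\alpha L^\circ,\qquad\operatorname{aconv}\{Qv_j\}\supset\alpha L.$$

Let $X$ have rows $x_i$, let $Y$ have columns $Qv_j$, and set $M^\star=XY/\kappa$. Define

$$A_\tau=\operatorname{aconv}\{Q^\top x_i\}+[-\tau,\tau]^H.$$

For each $\tau>0$, the matrix $M^\star$ has rank $r$ and slack $\kappa$ with respect to $(A_\tau,B)$.

Suppose that $\rho(M^\star)=r$ for every $\tau>0$. By compactness, there is a factorization $M^\star=UV$ with rows of $U$ in $A_0$, columns of $V$ in $B$, and $\operatorname{rank}V=r$. Then $U=X'Q$, with the rows of $X'$ in $L^\circ$. Also $V=TY$ for some $T$, because $V$ and $Y$ both have the row space of $M^\star$.

Cancelling $Y$ gives $X=\kappa X'QT$. Hence $S=QT$ is invertible, and $XS^{-1}=\kappa X'$. Our choice of points yields

$$\|S^{-1}\|_{L\to L}\le\kappa/\alpha,\qquad\|T\|_{L\to B}\le1/\alpha.$$

So $TS^{-1}Q$ is a projection with kernel $N$ and norm at most $\kappa/\alpha^2<p$, a contradiction. This proves the claim. The inequality for $\lambda$ follows from Proposition 2 and (3). ∎

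### B.3 Auxiliary lemmas for Theorems 4–6

The lower bounds use sign matrices for which any bounded vector correlates with only a few columns.

**Lemma 9.** *Let $H\ge2$ and $\tau_0\in(0,1)$. There are $\ell\le C\tau_0^{-2}\log H$ and $X\in\{\pm1\}^{\ell\times H}$, with columns $x_j$, such that $|\langle x_j,x_{j'}\rangle|\le\tau_0\ell/2$ for $j\ne j'$ and, for every $p\in[-1,1]^\ell$,*

$$\sum_j\frac{\langle x_j,p\rangle^2}{\ell^2}\,\mathbf 1\{|\langle x_j,p\rangle|>\tau_0\ell\}\le2.\tag{5}$$

**Proof.** Take $X$ at random and $k=\lfloor2/\tau_0^2\rfloor+1$. Hoeffding's inequality and a union bound give the first property with probability at least $2/3$. On the event in (F5), the sum of $\langle x_j,p\rangle^2/\ell^2$ over any set of at most $k$ indices is at most $2$. Hence fewer than $k$ indices contribute to (5), and (5) follows. ∎

**Lemma 10.** *Let $X$ be as in Lemma 9 and $\kappa>1$. Let $U\in[-1,1]^{\ell\times H}$, and let $V\in\mathbb R^{H\times H}$ have columns of $\ell_1$ norm at most one.*

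(a) *Suppose that $\tau_0=1/(2\kappa)$ and $X_{ij}(UV)_{ij}\ge1/\kappa$ for all $i,j$. Then $\operatorname{rank}V\ge H/(8\kappa^2)$.*

(b) *Let $\eta\in(0,1)$, $\tau_1=\eta/(16\kappa)$ and $\tau_0=\tau_1e^{-32\kappa^2/\eta}$. If $\|\kappa UV-X\|_\infty\le\tau_0/2$, then at least $(1-\eta)H$ singular values of $V$ are at least $1/(3\kappa\sqrt H)$.*

**Proof.** Put $K=X^\top U/\ell$. For $\tau\ge\tau_0$, obtain $W_\tau$ from $K$ by setting to zero the entries of absolute value at most $\tau$. By (5), every column of $W_\tau$ has Euclidean norm at most $\sqrt2$. Also $\|(K-W_\tau)V\|_\infty\le\tau$.

(a) The diagonal entries of $KV$ are at least $1/\kappa$, so those of $D=W_{\tau_0}V$ are at least $1/(2\kappa)$. The columns of $D$ have norm at most $\sqrt2$. Therefore

$$\operatorname{rank}V\ge\operatorname{rank}D\ge\frac{(\operatorname{tr}D)^2}{\|D\|_F^2}\ge\frac{H}{8\kappa^2}.$$

(b) Here $\|\kappa KV-I\|_\infty\le\tau_0$. Thus $D_\tau=\kappa W_\tau V$ satisfies $\|D_\tau-I\|_\infty\le2\kappa\tau$.

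Let $L=32\kappa^2/\eta$, and draw $\tau$ from $[\tau_0,\tau_1]$ with density $1/(L\tau)$. For each column $l$, (5) gives

$$\mathbb E_\tau\Big[\tau\sum_j|(W_\tau)_{jl}|\Big]\le\frac1L\sum_jK_{jl}^2\,\mathbf 1\{|K_{jl}|>\tau_0\}\le\frac2L.$$

The absolute entries of $V$ sum to at most $H$. Hence some $\tau$ satisfies $\tau\sum_{j,j'}|(D_\tau)_{jj'}|\le2\kappa H/L$. For this $\tau$,

$$\|D_\tau-I\|_F^2\le2\kappa\tau\Big(\sum_{j,j'}|(D_\tau)_{jj'}|+H\Big)\le\Big(\frac{4\kappa^2}{L}+2\kappa\tau_1\Big)H=\frac{\eta H}4.$$

So at most $\eta H$ singular values of $D_\tau$ are below $1/2$. The conclusion follows from $\|W_\tau\|_{\rm op}\le\sqrt{2H}$. ∎

We also record the form of the empirical risk. Let $N_{ij}$ count the observations of entry $(i,j)$, and let $E_{ij}$ be the sum of their errors. Put $\Delta=UV-M^\star$ and $\Xi=\sum E_{ij}^2/N_{ij}$, with $0/0=0$. Then $\mathbb E\,\Xi\le\sigma^2d_1d_2$, and

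$$nR_n=\sum_{i,j}(N_{ij}\Delta_{ij}^2-2E_{ij}\Delta_{ij}),\qquad\Big|\sum_{i,j}E_{ij}\Delta_{ij}\Big|\le\Big(\Xi\sum_{i,j}N_{ij}\Delta_{ij}^2\Big)^{1/2}.\tag{6}$$

### B.4 Proof of Theorem 4

**Lower bound.** Let $H=\lfloor\exp(cr/\kappa^2)\rfloor$. The bound is trivial if $H<2$. Otherwise, use the support of Section 4.1 and take $X$ from Lemma 9 with $\tau_0=1/(2\kappa)$. For small $c$ we have $\ell\le r$. The matrix $X/\kappa$ has slack $\kappa$, because $X=XI$. Lemma 10(a) gives $\rho(X/\kappa)\ge H/(8\kappa^2)$.

**Upper bounds.** Let $M$ have columns $m_j$, and write $\kappa M=UV$ with $(U,V)\in\Theta$. Suppose that, for some index set $J$ and some $\kappa'<\kappa$,

$$\text{every }m_j\text{ lies in }\kappa'\operatorname{aconv}\{m_i:i\in J\}.\tag{7}$$

Then $M=M_JT$, where the columns of $T$ have $\ell_1$ norm at most $\kappa'$. The pair $(U,V_JT/\kappa')$ lies in $\Theta$ and has product $(\kappa/\kappa')M$. By (2), $\rho^\circ(M)\le|J|$.

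For the first bound, give the column space the norm with unit ball $L=\operatorname{aconv}\{m_j\}$. Let $J$ index a maximal $\delta$-separated set of columns, where $\delta=(\kappa-1)/(2\kappa)$. Comparing volumes gives $|J|\le(1+2/\delta)^r\le(5\kappa/(\kappa-1))^r$. Since $L\subset\operatorname{aconv}\{m_i:i\in J\}+\delta L$, condition (7) holds with $\kappa'=1/(1-\delta)<\kappa$.

For the second bound we follow Barvinok (2014). Let $k=\lceil2er/\kappa^2\rceil\le7r/\kappa^2$. The tensors $m_j^{\otimes k}$ span a space of dimension at most $D=\binom{r+k-1}{k}$, and

$$D^{1/k}\le e(1+r/k)\le e+\kappa^2/2<\kappa^2.$$

Apply (F2) to these tensors and the functionals $x^{\otimes k}$. This gives $\max_j|\langle x,m_j\rangle|\le D^{1/(2k)}\max_{j\in J}|\langle x,m_j\rangle|$ for all $x$. By separation, (7) holds with $\kappa'=D^{1/(2k)}$, and $|J|\le D^2\le\kappa^{4k}$. ∎

### B.5 Proof of Theorem 5

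**Step 1: construction.** Put $\bar\kappa=2\kappa$ and $H'=\lceil H/2\rceil$. Take $X\in\{\pm1\}^{\ell\times H'}$ from Lemma 9 with $\tau_0=1/(2\bar\kappa)$, and let $M^\star=X/\bar\kappa$. Define

$$q=\frac{Hd_1}{16\bar\kappa^2},\qquad p=\ell d_1+H(\ell+d_2).$$

The size assumptions ensure that $\ell\le H-H'$ and $p\le q/2$. In $\mathbb R^{H-H'}\times\mathbb R^{H'}$, set

$$A=\{(a,a'):\|a\|_1+\|a'\|_\infty\le1\},\qquad B=\{(b,b'):\bar\kappa\|b\|_\infty+\|b'\|_1\le1\}.$$

For a row $(a_i,a_i')$ of $U$ and a column $(b_j,b_j')$ of $V$, write $y_i=\|a_i'\|_\infty$ and $z_j=\|b_j'\|_1$. On $\Theta=\Theta(A,B)$,

$$|(UV)_{ij}|\le\frac{(1-y_i)(1-z_j)}{\bar\kappa}+y_iz_j=\frac{1-y_i-z_j+(\bar\kappa+1)y_iz_j}{\bar\kappa}\le1.\tag{8}$$

Using only the primed coordinates realizes $X$, so $M^\star$ has slack $\bar\kappa$ in $\Theta$.

Choose $\delta=\delta_n$ so that

$$R_\delta:=\frac{\delta^2\|M^\star\|_F^2}{d_1d_2}=\frac{q\log n}{16\omega n}.$$

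After rescaling $V$, the model of the theorem is $(1-\delta)UV$ with $(U,V)$ uniform on $\Theta$. We use these coordinates from now on. The truth has slack $\kappa$ once $\delta\le1/2$. In the remaining steps, constants may depend on everything except $n$.

**Step 2: small risk has small prior mass.** Let $\mathcal O\subset\Theta$ be the set where $y_i,z_j<1/\bar\kappa$ for all $i\le\ell$ and $j\le H'$. On $\mathcal O$, (8) gives $|(UV)_{ij}|\le1/\bar\kappa$ throughout this block. Hence $R\ge R_\delta$ on $\mathcal O$.

Now consider a factorization $UV=M^\star$ in the compact set $\Theta\setminus\mathcal O$. On the block, (8) gives $y_i+z_j\le(\bar\kappa+1)y_iz_j$. Thus $y_i=0$ if and only if $z_j=0$. At least one of these numbers is positive, so all are. Moreover,

$$X_{ij}\langle a_i',b_j'\rangle\ge\frac{1-(1-y_i)(1-z_j)}{\bar\kappa}\ge\frac{y_i}{\bar\kappa}.$$

Lemma 10(a), applied to the rows $a_i'/y_i$ and the columns $b_j'$, shows that $\operatorname{rank}V\ge H'/(8\bar\kappa^2)$.

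The event $R<R_\delta$ forces $\theta\notin\mathcal O$ and $\|UV-M^\star\|_F\le C\delta$. Since $h_r(s)\ge sd_1$, (4) yields

$$\varphi\{R<R_\delta\}\le C\delta^q=n^{-q/2+o(1)}.$$

**Step 3: slightly larger risk has large prior mass.** Consider the factorization of $M^\star$ whose first $\ell$ rows are $(e_i,0)$ and whose first $H'$ columns have $x_j/\bar\kappa$ in their first $\ell$ coordinates. All its other entries are zero.

Put $\epsilon=n^{-1/2}$. Let each of its first $\ell$ rows $u$ vary over $(1-\epsilon)u+\epsilon A$, and each of its $d_2$ columns $v$ over $(1-\epsilon)v+\epsilon B$. Let each remaining row vary over the points of $A$ whose first $\ell$ coordinates lie in $[-\epsilon,\epsilon]$. The resulting set has prior mass at least $c\epsilon^p$. On it, $\|UV-M^\star\|_F\le C\epsilon=o(\delta)$, so $R=(1+o(1))R_\delta$.

By (6) and the law of large numbers, with probability tending to one we have $R_n\le2R_\delta$ on this whole set. Also $nR_n\ge-\Xi$ everywhere. On that event,

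$$\Pi_n\{R<R_\delta\}\le e^{\omega\Xi}\,n^{-q/2+p/2+q/8+o(1)}\le e^{\omega\Xi}\,n^{-q/8+o(1)}.$$

Since $\Xi=O_P(1)$, we conclude that $\int R\,d\Pi_n\ge R_\delta/2$ with probability tending to one. ∎

### B.6 Proof of Theorem 6

We first show that truncation to the cube does not remove the posterior variance.

**Lemma 11.** *Let $u\in A=[-1,1]^H$ have density proportional to $e^{-W(u)}$, where $W(u)=|Tu|^2/2-\langle\xi,Tu\rangle$ and $T$ is linear. Put $K=H+|\xi|^2$ and let $\eta\in(0,1/3)$. If the $s$-th largest singular value of $T$ satisfies $\sigma_s^2\ge48K^3/\eta^3$, then $\mathbb E|Tu|^2\ge(1-3\eta)s$.*

**Proof.** Put $\tau=\eta/(2K)$, $t=1/(1-\tau)$ and $b=\sigma_s\tau/2$. Then $b^2\ge3K/\eta$. We have

$$W(tu)-W(u)\ge(t-1)(|Tu|^2-|\xi||Tu|)\ge-(t-1)|\xi|^2/4.$$

A change of variables therefore gives

$$\mathbb P\{u\in(1-\tau)A\}\ge t^{-H}e^{-(t-1)|\xi|^2/4}\ge1-\eta.$$

If $\mathbb P\{|Tu|>b\}\ge\eta$, then $\mathbb E|Tu|^2\ge3K\ge s$ and we are done.

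Otherwise, write $u=u'+u''$, where $u'$ is the projection onto the top $s$ right singular vectors of $T$. With probability at least $1-2\eta$, both $u\in(1-\tau)A$ and $|u'|\le\tau/2$ hold. In that case $u''\in(1-\tau/2)A$.

Condition on any such $u''$. Then $Tu'$ is distributed as $G\sim N(\xi',I_s)$ conditioned on a set containing $\{|G|\le b\}$, where $\xi'$ is a projection of $\xi$. We have $s\le\mathbb E|G|^2\le K$ and $\mathbb E|G|^4\le3(\mathbb E|G|^2)^2$. Hence

$$\mathbb E[|Tu|^2\mid u'']\ge\mathbb E|G|^2-b^{-2}\mathbb E|G|^4\ge(1-\eta)s.$$

Multiplying by $1-2\eta$ proves the lemma. ∎

It suffices to prove Theorem 6 for $\eta<1/3$, with an absolute multiple of $\eta$ in the conclusions. Constants below may depend on $\kappa,\eta,\omega,\sigma$.

Take $\tau_0$ and $X$ as in Lemma 10(b), and let $M^\star=X/\kappa$. This matrix has slack $\kappa$ and rank at most $\ell\le C\log H$. For large $H$ we have $\ell\le\eta d_1$. Lemma 10(b) gives $\rho(M^\star)\ge(1-\eta)H$, and Proposition 2 gives the bound on $\lambda$.

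**Step 1: the sample.** Put $\nu=n/(d_1d_2)$. By the inequalities of Chebyshev and Markov, for $n\ge Cd_1^9$ the event

$$\max_{i,j}|N_{ij}/\nu-1|\le\eta,\qquad\Xi\le\sigma^2d_1d_2/\eta$$

has probability at least $1-2\eta$. We work on this event.

**Step 2: the posterior of $V$.** Let $\theta^\star\in\Theta$ factorize $M^\star$. The set $\theta^\star+n^{-1/2}(\Theta-\theta^\star)$ has prior mass $n^{-d/2}$, and $\|\Delta\|_\infty\le4n^{-1/2}$ on it. By (6),

$$\tfrac12\sum N_{ij}\Delta_{ij}^2-2\Xi\le nR_n\le\tfrac32\sum N_{ij}\Delta_{ij}^2+2\Xi.$$

With $\delta_0=\tau_0/(2\kappa)$, it follows that

$$\Pi_n\{\|\Delta\|_\infty>\delta_0\}\le n^{d/2}\exp\{\omega(24+4\Xi-\nu\delta_0^2/4)\}\le\eta.$$

The last inequality uses $d\le2d_1^2$, $\nu\ge n/d_1^2$ and $n\ge Cd_1^9$. Apply Lemma 10(b) to the first $H$ columns of $V$. With posterior probability at least $1-\eta$, the matrix $V$ has $s=\lceil(1-\eta)H\rceil$ singular values of size at least $1/(3\kappa\sqrt H)$.

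**Step 3: the posterior of $U$.** Fix such a $V$ and a row $i>\ell$, so that row $i$ of $M^\star$ is zero. By (6), the conditional posterior of the row $u_i$ has the form in Lemma 11, with

$$T_i=\sqrt{2\omega}\,\operatorname{diag}\big(\sqrt{N_{ij}}\big)_{j\le d_2}V^\top,\qquad\xi_j=\sqrt{2\omega}\,E_{ij}/\sqrt{N_{ij}}.$$

Here $K\le Cd_1^2$ and $\sigma_s(T_i)^2\ge cn/d_1^3$, so the lemma applies when $n\ge Cd_1^9$. Finally,

$$R\ge\frac{1}{2\omega n(1+\eta)}\sum_{i>\ell}|T_iu_i|^2.$$

Taking posterior expectations gives

$$\int R\,d\Pi_n\ge\frac{(1-\eta)^3(1-3\eta)}{1+\eta}\,\frac{Hd_1}{2\omega n}.\qquad∎$$

### B.7 Proof of Theorem 7

**Part 1.** Let the columns $x_j$ of $X\in\{\pm1\}^{r\times H}$ contain one vector from each antipodal pair. For $x$ uniform on $\{\pm1\}^r$, put $f(p)=\mathbb E|\langle p,x\rangle|$ and $a=f(\mathbf 1)$. Let $V_0=(\operatorname{sign}\langle x_l,x_j\rangle)_{l,j}$. By symmetry,

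$$M_0:=XV_0=(Ha/r)X.$$

Write $\chi_S(x)=\prod_{i\in S}x_i$. The $H$ characters with $|S|$ odd form an eigenbasis of $V_0$, with eigenvalues $Hm_S$. By (F6), $V_0$ is invertible.

The function $f$ is even and convex in each coordinate, hence nondecreasing in each $|p_i|$. Since $r$ is odd, $f(p)=(a/r)\sum_ip_i$ near $\mathbf 1$. So $f\le a$ on the cube, with equality only at its vertices.

Let $M_0=UV$ be any admissible factorization, and let $p_l$ be the columns of $U$. Then

$$H^2a=\operatorname{tr}(X^\top M_0)=\sum_{l,j}V_{lj}\langle p_l,x_j\rangle\le H\sum_lf(p_l)\le H^2a.$$

Equality forces each $p_l$ to be a sign vector, and $V_{lj}=\operatorname{sign}\langle p_l,x_j\rangle$. Consequently,

$$\sum_lp_l\operatorname{sign}\langle p_l,x\rangle=(Ha/r)\,x\qquad\text{for all }x\in\{\pm1\}^r.$$

Let $T\subset[r]$ be nonempty and of even size, and pick $i\notin T$. Comparing coefficients of $\chi_{T\cup\{i\}}$ in coordinate $i$ gives $m_{T\cup\{i\}}\sum_l\chi_T(p_l)=0$. Thus all nontrivial even characters sum to zero over the $p_l$, so each antipodal pair occurs exactly once. Therefore $V$ equals $V_0$ up to the order and signs of its rows, and $\rho(M_0)=H$.

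The set $\{M\in\mathcal M:\rho(M)\le H-1\}$ is compact and omits $M_0$. It therefore omits $M_0/\kappa$ for some $\kappa>1$. Take $M^\star=M_0/\kappa$ and apply Proposition 2.

**Part 2, upper bound.** We claim that, for vectors $x_i,y_j$ in the Euclidean unit ball of $\mathbb R^r$ and $1\le t\le r$, the matrix

$$\frac{cH}{\sqrt r\,w(3r,t)}\big(\langle x_i,y_j\rangle\big)_{i,j}\tag{9}$$

has an admissible factorization with $\operatorname{rank}V\le r+t$. The case $t=r$ is a known way of deriving Grothendieck's inequality from Kashin's theorem.

Choose mutually orthogonal subspaces $G,E,F\subset\mathbb R^{3r}$, of dimensions $r,r,t$, by a uniformly random rotation. With positive probability, both $E$ and $F$ satisfy the second assertion of (F3). Identify $\mathbb R^r$ with $G$. There are then $e_i\in E$ and $f_j\in F$ with

$$\|x_i+e_i\|_\infty\le C/\sqrt r,\qquad\|y_j+f_j\|_\infty\le Cw(3r,t).$$

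By orthogonality, $\langle x_i+e_i,y_j+f_j\rangle=\langle x_i,y_j\rangle$. Rescale both families into the cube. Repeat their coordinates $\lfloor H/(3r)\rfloor\ge H/(6r)$ times, and fill the remaining coordinates with zeros. The columns span at most $r+t$ dimensions, which proves the claim.

Now let $\kappa M^\star=UV$ be admissible. The rows of $U$ and the columns of $V$ have Euclidean norm at most $\sqrt H$. Project the columns orthogonally onto an $r$-dimensional subspace, as in the ellipsoid case of Section B.2. Then project the rows onto the same subspace. This gives $M^\star_{ij}=(H/\kappa)\langle x_i,y_j\rangle$, with $x_i,y_j$ in the unit ball of $\mathbb R^r$.

By (9) and (2), $\rho^\circ(M^\star)\le r+t$ whenever $\sqrt r\,w(3r,t)<c\kappa$. This holds for $t=\lceil Cr\log\kappa/\kappa^2\rceil$. In the stated range of $\kappa$, we have $t\le r$, and the ceiling costs only a constant factor.

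**Part 2, lower bound.** Let $\{x_j\}$ be a $1/2$-net of the unit sphere of $\mathbb R^r$, with at most $5^r$ points. Then $\max_j|\langle x,x_j\rangle|\ge|x|/2$ for all $x$, so $\operatorname{aconv}\{x_j\}$ contains the ball of radius $1/2$. By (9) with $t=r$, there is an absolute constant $c_1$ such that

$$M^\star=\frac{c_1H}{\kappa}\big(\langle x_i,x_j\rangle\big)_{i,j}$$

has rank $r$ and slack $\kappa$.

Let $M^\star=UV$ be admissible, with $\operatorname{rank}V=r+t$. Put $N=\lfloor r/4\rfloor$. In the stated range, $N\ge r/8$. We may assume that $t<N$, since otherwise the bound holds.

Let $p_1,\dots,p_H$ be the rows of $V$. Give their span the Euclidean norm $|\cdot|_*$ for which $\sum_lp_l\otimes p_l$ is the identity. Each row of $M^\star$ has the form $\sum_lu_lp_l$ with $|u|\le\sqrt H$, so its $*$-norm is at most $\sqrt H$.

The row space of $M^\star$ has codimension $t$ in this span. Select $N$ of the $p_l$ by (F4), and apply the first assertion of (F3) to their coefficients. We obtain a vector $p=\sum_lz_lp_l$ in the row space of $M^\star$ with

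$$\|z\|_1=1,\qquad|p|_*\ge c\sqrt{r/H}\,w(N,t).$$

Write $p=(\langle x,x_j\rangle)_j$. Since $\|p\|_\infty\le1$, we have $|x|\le2$, and so $x\in4\operatorname{aconv}\{x_i\}$. Thus $p$ lies in $4\kappa/(c_1H)$ times the symmetric convex hull of the rows of $M^\star$. It follows that $|p|_*\le4\kappa/(c_1\sqrt H)$.

Comparing the two estimates gives $\sqrt r\,w(N,t)\le C\kappa$. For $\kappa\le c\sqrt r$, this forces $w(N,t)<1$. Hence $t\ge1$ and

$$\frac Nt\log\frac{eN}{t}\le C\kappa^2.$$

Therefore $N/t\le C\kappa^2/\log\kappa$, that is, $t\ge c\,r\log\kappa/\kappa^2$. ∎
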